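# Finely pinned-down Dirichlet priors in the location model: a sharp threshold and a Pitman–Yor limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1996) studied semiparametric priors in which the residual distribution is a Dirichlet process of strength $a$, pinned down on $m$ control sets. Such a prior closes in on its parametric centre when $a$ or $m$ grows. We ask when the posterior does so too. The setting is a location model with a smooth log-concave centre, $n$ observations from that model, $a$ bounded away from zero, and $m\ge n^\gamma$ equiprobable control sets, where $\gamma>1/2$. Put $b=a/m$ and
$$H=(n^2/m)\{1-b(1+b)\log^2(1+1/b)\}.$$
(1) The pinned and the parametric posterior merge in total variation if and only if $H\to0$. (2) They merge weakly, on the $n^{-1/2}$ scale, if $H/\log(m/\sqrt n)$ has upper limit below 1, and they do not if it has lower limit above 1. For fixed $a$ the threshold is $m=\frac23n^2/\log n$. (3) Suppose that $m\le n^{\gamma'}$ with $\gamma'<2$, and that $a$ is asymptotically a fraction $\alpha\in(0,1)$ of its critical value. Then the rescaled posterior converges to a Pitman–Yor process with discount $\alpha$, and the Bayes estimator has efficiency $\alpha$.

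**Key words:** *Bernstein–von Mises theorem; control sets; Dirichlet process; merging of posteriors; Pitman–Yor process; random energy model; semiparametric estimation*

## 1. Introduction and summary.

Doss (1985a, 1985b) and Diaconis and Freedman (1986) showed that a mild constraint on a Dirichlet process prior, such as a fixed median or symmetry, can make the Bayes estimate of a location parameter inconsistent. In their examples the prior guess is wrong. One would expect no trouble when it is right, least of all when the constraints force the random distribution to be very close to it.

The pinned-down processes of Hjort (1996, Section 3.2) allow this expectation to be tested. The residual distribution $G$ is a Dirichlet process with parameter $aG_0$, conditioned to agree with $G_0$ on $m$ control sets. Without the conditioning, distinct observations give exactly the parametric posterior, whatever the value of $a$. With $m$ equiprobable intervals as control sets, every realisation of $G$ is uniformly within $1/m$ of $G_0$. But the posterior now has an extra factor, which depends on how the residuals are spread over the intervals.

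**1.1. The present article.** We ask how large $m$ and $a$ must be for this factor to be harmless when the parametric model is true. We treat a location parameter, with a smooth log-concave $G_0$ and $m\ge n^\gamma$ for some $\gamma>1/2$, so that typical control sets are narrower than a standard error.

There turn out to be three phases. In the first the posterior is parametric in total variation. In the second it has the parametric mean and quantiles, although it may be nearly singular with respect to the parametric posterior. In the third even the weak approximation fails. The boundaries are explicit, and in part of the third phase we find the limit, which is a random discrete distribution. Section 2 states the results, and Section 7 has some further remarks.

**1.2. Two groups of ideas.** Say that two residuals *collide* if they fall in the same control set. The extra factor penalises collisions. Moving the location by much more than $1/m$ gives an almost fresh pattern of collisions, as shown in Section 3. One standard error therefore contains about $m/\sqrt n$ patterns. The factor averages out when this number exceeds $e^H$, where $H$ is the relative entropy of the penalised pattern.

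Section 4 handles the case of few collisions, using the Poisson process of close pairs of observations. Sections 5 and 6 handle many collisions, by comparing the logarithm of the factor with a stationary Gaussian process.

**1.3. Other work.** The posterior formula is due to Doss (1985a) for the median and to Hjort (1986) for general control sets. The large-sample results of Doss (1985b) and Hjort (1986, 1987) concern a fixed prior. The extra factor resembles the substitution likelihood studied by Lavine (1995) and Hjort and Walker (2009), where the quantiles are free parameters. We know of no published results on the posterior considered here when $m$ and $a$ vary with $n$.

The mechanism is that of the random energy model of Derrida (1981). Its Poisson–Dirichlet weights go back to Ruelle (1987); see also Ben Arous, Bogachev and Molchanov (2005), and Biskup and Louidor (2018) for a correlated field. Entropy criteria of the present type, proved by truncation or fractional moments, appear in Kahane and Peyrière (1976) and Chatterjee and Diaconis (2018). Section 4.3 adapts the cavity idea of spin glass theory (Talagrand, 2003). Section 5.4 uses the comparison method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

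## 2. The finely pinned-down prior.

**2.1. Model and posterior.** Let $X_i=\theta+\varepsilon_i$, where $\theta$ has prior density $\pi$ and the $\varepsilon_i$ are a sample from $G$. Let $G_0$ have density $g$, and put $q_j=G_0^{-1}(j/m)$ and $B_j=(q_{j-1},q_j]$. The prior for $G$ is Dirichlet with parameter $aG_0$, conditioned on $G(B_j)=1/m$ for $j=1,\dots,m$. It consists of $m$ independent Dirichlet processes, each of strength $b=a/m$.

Write $C_j$ for the number of residuals $X_i-\theta$ in $B_j$. For distinct observations, equations (3.2)–(3.3) of Hjort (1996) become
$$\pi(\theta\mid{\rm data})\propto\pi(\theta)\prod_{i=1}^ng(X_i-\theta)\;e^{S},\qquad S=-\sum_{j=1}^m\sum_{i=0}^{C_j-1}\log(1+i/b).\tag{2.1}$$
The parametric posterior is obtained by deleting $e^S$. We assume the following throughout.

* The function $\ell=\log g$ is twice continuously differentiable on the line, with $-C\le\ell''<0$. The normal and logistic densities are examples.
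* The data are independent with density $g(x-\theta_0)$. The prior density is bounded, and is continuous and positive at $\theta_0$.
* The strength $a=a_n$ is bounded away from zero, and $m=m_n\ge n^\gamma$ for some $\gamma>1/2$.

Let $I$ be the Fisher information, $\widehat\theta_{\rm ml}$ the maximum likelihood estimator, and $\widehat\theta$ the mean of (2.1). Let $\Pi_n$ and $\Pi_n^0$ be the pinned and the parametric posterior distribution of $t=\sqrt n(\theta-\theta_0)$. They *merge weakly* if their bounded Lipschitz distance tends to zero in probability. Merging in total variation is defined likewise.

**2.2. The threshold.** Define
$$\mu=\frac{n^2}m,\qquad N=\frac m{\sqrt n},\qquad\beta=\log\Bigl(1+\frac1b\Bigr),\qquad h(\beta)=1-\Bigl\{\frac{\beta/2}{\sinh(\beta/2)}\Bigr\}^2 .$$
The quantity in the abstract is $H=\mu h(\beta)$. The function $h$ increases from 0 to 1, and $h(\beta)\sim\beta^2/12$ as $\beta\to0$.

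**Theorem 1.** *Under the assumptions of Section 2.1:*

*(i) The posteriors merge in total variation if and only if $H\to0$.*

*(ii) If $\limsup H/\log N<1$, they merge weakly, and $\sqrt n(\widehat\theta-\widehat\theta_{\rm ml})\to0$ in probability. If also $H\to\infty$, their total variation distance tends to 1 in probability.*

*(iii) If $\liminf H/\log N>1$, they do not merge weakly along any subsequence.*

For fixed $a$ we have $h(\beta)\to1$. Weak merging then holds for $m\ge(\frac23+\epsilon)n^2/\log n$ and fails for $n^\gamma\le m\le(\frac23-\epsilon)n^2/\log n$. Merging in total variation needs $m/n^2\to\infty$. Thus a statistician who correctly specifies $n^{1.9}$ quantiles loses the parametric answer, while one who specifies none obtains it exactly.

**2.3. Beyond the threshold.** Suppose that $m\le n^{\gamma'}$ for some $\gamma'<2$. Then the threshold is at the prior strength
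$$a^*=n\Bigl\{\frac m{12\log(m/\sqrt n)}\Bigr\}^{1/2},$$
since $H/\log N\sim(a^*/a)^2$ when $a$ is of this order.

For $0<\alpha<1$, let $w_1,w_2,\dots$ be the points of a Poisson process with intensity $\alpha v^{-\alpha-1}dv$ on $(0,\infty)$, divided by their sum. Let $T_1,T_2,\dots$ be independent ${\cal N}(0,1/\alpha)$ variables, independent of the $w_k$. Then $P_\alpha=\sum_kw_k\delta_{T_k}$ is the Pitman–Yor process with discount $\alpha$, concentration 0 and base ${\cal N}(0,1/\alpha)$. It satisfies ${\rm E}\sum w_k^2=1-\alpha$ (Pitman and Yor, 1997).

**Theorem 2.** *Assume in addition that $m\le n^{\gamma'}$ for some $\gamma'<2$, and that $a/a^*\to\alpha\in(0,1)$. Then the posterior distribution of $\sqrt{nI}(\theta-\widehat\theta_{\rm ml})$ converges in distribution to $P_\alpha$, in the weak topology and together with its first two moments. The convergence is joint with that of $\sqrt{nI}(\widehat\theta_{\rm ml}-\theta_0)$ to an independent standard normal $Z_0$. In particular*
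$$\sqrt{nI}(\widehat\theta-\theta_0)\to_d Z_0+\sum_kw_kT_k .$$

This limit has variance $1+(1-\alpha)/\alpha=1/\alpha$, so the efficiency, measured by limiting variances, is $\alpha$. The variance of $P_\alpha$ has mean $1/\alpha-(1-\alpha)/\alpha=1$. On average, therefore, the limiting posterior still reports the parametric precision.

## 3. The likelihood and the moving cells.

**3.1. Conventions.** Take $\theta_0=0$, and regard $S$ and $C_j$ as functions of $t$. For nonrandom quantities, $A\prec B$ means $|A|\le n^{o(1)}B$, uniformly in the indices present. The letters $c$ and $C$ denote positive constants that may change from line to line. 'Whp' means with probability tending to 1.

The *window* is $|t|\le T$, for a sequence with $\log n\le T\prec1$. It suffices to prove each assertion along some subsequence of any given subsequence. We may therefore assume that either $\mu\prec1$ (Section 4) or $\mu\ge n^c$ (Sections 5 and 6).

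**3.2. Reduction to the window.** Put $\Delta_n=-n^{-1/2}\sum\ell'(X_i)$. By Taylor's formula and the uniform law of large numbers for $\ell''$, the log-likelihood ratio equals $\Delta_nt-\frac12\{I+o_p(1)\}t^2$, uniformly in the window. By concavity it is whp below $-IT|t|/4$ outside. Hence $\Pi^0_n$ merges in total variation with ${\cal N}(\Delta_n/I,1/I)$, and $\sqrt n\,\widehat\theta_{\rm ml}=\Delta_n/I+o_p(1)$.

Let $\omega(t)=e^{-It^2/4}$ in the window and 0 outside. Let $Q_n$ and $Q_n^0$ have densities proportional to $e^S\omega$ and $\omega$. In the window, uniformly,
$$\Pi_n(dt)\propto\{e^{\Delta_nt-It^2/4}+o_p(1)/(1+t^2)\}\,Q_n(dt),\tag{3.1}$$
and $\Pi^0_n$ is related to $Q_n^0$ in the same way. Whenever $H\prec1$ we shall verify that
$$\sup_{t\in\mathbb R}S(t)-\inf_{|t|\le1}S(t)\le n^\epsilon\quad\text{whp, for each }\epsilon>0.\tag{3.2}$$
We can then choose $T$ to exceed the left side whp. The complement of the window contributes $o_p(1)$ to the mass and the first two moments of $\Pi_n$. Under (3.2) it is thus enough to prove merging, or asymptotic singularity, for $Q_n$ and $Q_n^0$. The statements about moments follow from (3.1).

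In the other direction, (3.1) gives two necessary conditions that do not need (3.2).

**(W)** Under weak merging, the distribution with density proportional to $e^S$ on any fixed bounded interval tends weakly to the uniform, in probability.

**(TV)** Under merging in total variation, $S(t)-S(t')\to0$ in probability when $(t,t')$ is drawn uniformly from $[0,1]\times[2,3]$.

**3.3. Lengths and overlaps of cells.** The variables $U_i=G_0(X_i)$ are uniform. The count $C_j(t)$ is the number of them in the *cell* $J_j(t)=G_0(B_j+t/\sqrt n)$, an interval whose length we call $p_j(t)$. Since $g$ is bounded,
$$\text{the cell boundaries sweep a set of length at most }CN\eta\text{ when }t\text{ moves by }\eta.\tag{3.3}$$
For a function $F$ on $[0,\infty)$ with $F(0)=0$, put $\widetilde F(y)=F(\{y\})+F(1-\{y\})$, where $\{y\}$ is the fractional part. Its mean over a period is $\bar F=2\int_0^1F$.

**Lemma 1.** *Let $m\le n^3$, and let $F$ have Lipschitz constant $\prec1$. Uniformly for $t,t'$ in the window,*
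$$mp_j(t)-1\prec n^{-1/2},\tag{3.4}$$
$$\frac1m\sum_{j,k}F\bigl(m|J_j(t)\cap J_k(t')|\bigr)={\rm E}\widetilde F\bigl(N(t-t')g(X_1)\bigr)+O(n^{-c}).\tag{3.5}$$
*Moreover, for all $x\ne0$,*
$$|{\rm E}\widetilde F(xg(X_1))-\bar F|\le C\|\widetilde F-\bar F\|_\infty|x|^{-1/5}.\tag{3.6}$$

*Proof.* The ratio $\Lambda_\theta(y)=g(y+\theta)/g(y)$ satisfies $\theta\ell'-C\theta^2\le\log\Lambda_\theta\le\theta\ell'$. Taking $\theta=\pm1$ shows that $ge^{|\ell'|}$ is bounded and integrable. So $g'$ and $g''$ are bounded and integrable, and $\|\Lambda_\theta(X_1)-1\|_q\le C_q|\theta|$ for $|\theta|\le1/(2q)$.

By Hölder's inequality, shifting a set of $G_0$-probability at most $1/m$ by $\theta$ changes its probability by at most $C_qm^{-1+1/q}|\theta|$. Since $q$ is arbitrary, (3.4) follows.

Put $\delta=(t-t')/\sqrt n$ and $x=m\delta$. The same bound lets us replace each of the at most $2m$ nonzero overlaps by the $G_0$-probability of $(B_j+\delta)\cap B_k$. The map $mG_0$ sends $B_k$ to $(k-1,k]$. It sends $B_j+\delta$ to an interval of length $1+O(n^{-c})$ with right end $j+xg_\delta(q_j)$, where $g_\delta(y)=\int_0^1g(y+v\delta)\,dv$. The left side of (3.5) is therefore
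$$m^{-1}\sum_j\widetilde F(xg_\delta(q_j))+O(n^{-c})={\rm E}\widetilde F(xg_\delta(X_1))+O(n^{-c}).$$
Here the error of the Riemann sum is $\prec|\delta|$, because $xg_\delta$ has total variation $O(m|\delta|)$.

Next, $\Pr\{|g'(X_1)|\le\epsilon\}\le C\epsilon$. Near the mode this holds because $g''<0$. Away from the mode $|\ell'|\ge c$, so the event implies $g(X_1)\le\epsilon/c$, and the tail beyond a point $y$ has mass at most $g(y)/c$.

For $\epsilon\le1$, split the expectation of $(\widetilde F-\bar F)(xg_\delta(X_1))$ by writing
$$1=\frac{\epsilon^2}{g_\delta'^2+\epsilon^2}+\frac{g_\delta'^2}{g_\delta'^2+\epsilon^2}.$$
The first term has expectation at most $\epsilon+\Pr\{|g'_\delta(X_1)|\le\sqrt\epsilon\}\le C(\sqrt\epsilon+|\delta|)$. For the second, integrate by parts using the bounded primitive of $\widetilde F-\bar F$. The function $gg_\delta'/(g_\delta'^2+\epsilon^2)$ has total variation at most $C/\epsilon^2$, so this part is at most $C\|\widetilde F-\bar F\|_\infty/(|x|\epsilon^2)$. For $|x|\ge1$, the choice $\epsilon=|x|^{-2/5}$ gives
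$$|{\rm E}\widetilde F(xg_\delta(X_1))-\bar F|\le C\|\widetilde F-\bar F\|_\infty(|x|^{-1/5}+|\delta|),$$
and for $|x|<1$ this bound is trivial.

The argument applies to any $x$, and $\delta=0$ gives (3.6). It also gives (3.5) when $|x|>n^{1/4}$, since both sides are then $\bar F+O(n^{-c})$. When $|x|\le n^{1/4}$, use $x(g_\delta-g)\prec n^{-1/4}$. ∎

## 4. Few collisions.

This section proves Theorem 1 for $\mu\prec1$. Suppose first that $\mu\to0$, so that $H\to0$. We always have $S\le0$, with equality when there is no collision. For bounded $t$, Jensen's inequality gives
$$\Pr\{S(t)<0\}\le n^2\sum_jp_j(t)^2\le\mu\,{\rm E}\Lambda_{t/\sqrt n}(X_1)^2\to0 .$$
So $e^S$ equals its maximum on a set of $\Pi_n^0$-mass $1-o_p(1)$. The posteriors and their means then merge as claimed. From now on $c\le\mu\prec1$.

**4.1. Close pairs.** Record each pair of $U_i$'s at positions $x$ and $x+r/m$, with $0<r<2$, as a point $(x,r)$. The expected number of two such pairs sharing an observation is $O(n^3/m^2)\to0$. By (3.4), whp throughout the window,
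$$S(t)=-\beta\sum_{(x,r)}\chi_{x,r}(t),\tag{4.1}$$
where $\chi_{x,r}(t)$ indicates that $x$ and $x+r/m$ lie in the same cell. As $\beta\le C\log n$ and $S\le0$, this proves (3.2).

Theorem 2 of Arratia, Goldstein and Gordon (1989) concerns indicators that are each independent of all those outside a neighbourhood. It bounds their total variation distance from a Poisson process by a constant times the sum, over neighbours, of the products of means and the mixed moments of distinct indicators. Apply it to the pairs, subdivided by any finite partition of the $(x,r)$ space. The bound is $O(n^3/m^2)$ for every partition. We may thus take the points to be a Poisson process with intensity $\mu\,dx\,dr$ on $[0,1]\times[0,2]$, and (4.1) as the definition of $S$.

Lemma 1 with $F(y)=(y-r)_+$ gives, for each fixed $\eta>0$ and for $|t-t'|\ge N^{\eta-1}$,
$$\int\chi_{x,r}(t)\,dx=(1-r)_++O(n^{-c}),\qquad\int\chi_{x,r}(t)\chi_{x,r}(t')\,dx=(1-r)_+^2+O(n^{-c}).\tag{4.2}$$
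Hence $S(t)-S(t')$ is $\beta$ times a difference of independent Poisson variables with means $\sim\mu/6$. If $H\ge c$, then $\mu\min(1,\beta^2)$ is bounded away from zero, and (TV) fails. This proves necessity in (i).

For $r<1$ let $\chi$ be a Bernoulli variable with mean $1-r$, and put
$$R_r(\chi)=\frac{e^{-\beta\chi}}{r+(1-r)e^{-\beta}},\qquad\psi(\beta)=\int_0^1\log\{r+(1-r)e^{-\beta}\}\,dr=\frac\beta{e^\beta-1}-1 .$$
Then ${\rm E}R_r=1$ and
$$\int_0^1{\rm E}R_r\log R_r\,dr=\beta\psi'(\beta)-\psi(\beta)=h(\beta).\tag{4.3}$$
We also need
$$\int_0^1{\rm E}R_r\log^2R_r\,dr\le Ch(\beta),\qquad\int_0^1(1-{\rm E}R_r^{1/2})\,dr\ge ch(\beta).\tag{4.4}$$
The first follows from $|\log R_r|\le\beta$ when $\beta\le1$, and from $R_r\le1/r$ otherwise. The second integral is positive and continuous in $\beta$, is $\sim\beta^2/48$ at zero, and tends to $1/3$ at infinity.

**4.2. Below the threshold.** Suppose $H\le(1-3\eta)\log N$. For each $\epsilon>0$, whp there are at most $n^\epsilon$ points, and all their $r$-values are at least $n^{-\epsilon}$ away from 0 and 1. Condition on such $r$-values, with $\epsilon$ small compared with the exponent in (4.2). The positions $x$ remain independent and uniform.

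Pairs with $r>1$ never collide in the window, so $e^{S(t)}$ is proportional to
$$W(t)=\prod_{r<1}R_r(\chi_{x,r}(t)).$$
Call the law of independent Bernoulli variables with means $1-r$ the *ideal law*. By (4.2), the collision pattern at $t$ has density $1+o(1)$ with respect to it, uniformly. For $|t-t'|\ge N^{\eta-1}$, the two patterns have joint density $1+o(1)$ with respect to two independent copies.

Tilt the ideal law by $W$ and average over the $r$-values. Then $\log W$ is compound Poisson, with mean $H$ and variance at most $CH$, by (4.3) and (4.4). Let $W^*=W\,1\{W\le N^{1-2\eta}\}$. Chebyshev's inequality shows that the conditional mean of $W(t)-W^*(t)$ is $o_p(1)$, uniformly in $t$.

For bounded $\varphi\ge0$, the variable $\int\varphi\omega W^*dt$ therefore has conditional mean $\int\varphi\omega\,dt+o_p(1)$. Its conditional second moment is at most
$$(1+o(1))\Bigl(\int\varphi\omega\,dt\Bigr)^2+CN^{\eta-1}N^{1-2\eta}.$$
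It follows that $\int\varphi\omega(W-1)\,dt\to0$ in probability, which is weak merging of $Q_n$ and $Q^0_n$.

Under the ideal law, averaged over the $r$-values, Pinsker's inequality gives ${\rm E}|W-1|\le\sqrt{2H}$, and (4.4) gives ${\rm E}W^{1/2}\le e^{-cH}$. So $Q_n$ and $Q_n^0$ merge in total variation if $H\to0$, and their Hellinger affinity tends to zero if $H\to\infty$. This proves (i) and (ii).

**4.3. Above the threshold.** Suppose that $H\ge(1+\epsilon)\log N$ and that the posteriors merge weakly. Fix a large $\beta_0$ and put $\beta'=\min(\beta,\beta_0)$. Let $L(t)$ be $\log W(t)$ computed with $\beta'$ in place of $\beta$. Write $\langle\cdot\rangle$ for the average over $t\in[0,1]$ with density proportional to $e^S$. We bound ${\rm E}\langle L\rangle$ from both sides.

Cover $[0,1]$ by $O(N^{1+\eta})$ intervals of length $N^{-1-\eta}$. On each, replace every $\chi_{x,r}$ by its minimum. By (3.3), (4.2) and the product formula for Poisson processes, the supremum of $e^L$ over one interval has mean at most $\exp\{C\mu(n^{-c}+N^{-\eta})\}\to1$. Jensen's inequality gives
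$${\rm E}\langle L\rangle\le{\rm E}\sup_{[0,1]}L\le(1+\eta)\log N+O(1).\tag{4.5}$$

For the lower bound, consider adding a point $(x,r)$ to the process. Before it is added, its average collision indicator is $z=\langle\chi_{x,r}\rangle$. Afterwards it is
$$k_\beta(z)=\frac{ze^{-\beta}}{1-z+ze^{-\beta}}\le k_{\beta'}(z).$$
The Mecke formula (Last and Penrose, 2017, Chapter 4) expresses an expected sum over Poisson points as an integral over such an added point. It gives
$${\rm E}\langle L\rangle\ge-\mu\psi(\beta')-\mu\beta'\int_0^1\!\!\int_0^1{\rm E}\,k_{\beta'}(z)\,dx\,dr.$$

By (4.2), $\int z\,dx=1-r+O(n^{-c})$. By (W), two independent draws of $t$ are whp more than $N^{-1/2}$ apart. So (4.2) also gives ${\rm E}\int(z-1+r)^2dx\to0$, uniformly in $r\le1$.

The function $k_{\beta'}(z)-z$ has Lipschitz constant at most $e^{\beta'}-1\le C\beta'$. Replacing $z$ by $1-r$ therefore costs $o(1)+o(\mu\beta'^2)$. Since $\int_0^1k_{\beta'}(1-r)\,dr=-\psi'(\beta')$, equation (4.3) yields
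$${\rm E}\langle L\rangle\ge(1-o(1))\,\mu h(\beta')\ge(1-o(1))\,h(\beta_0)H .$$
For large $\beta_0$ and small $\eta$ this contradicts (4.5), and (iii) is proved.

## 5. Many collisions: a Gaussian approximation.

We now assume $n^\gamma\le m\le n^{2-c}$. Put
$$\lambda=n/m,\qquad k_0=\lfloor\lambda\rfloor,\qquad\kappa=1/(b+1+\lambda),\qquad s=\kappa\lambda\sqrt m .$$
Note that $\kappa(1+\lambda)=s(\mu^{-1/2}+m^{-1/2})\le n^{-c}s$.

**5.1. Moment bounds.** Define $f$ by $f(k_0)=0$ and
$$\nabla f(k)=f(k+1)-f(k)=\log\frac{b+k}{b+k_0}.$$
As the counts sum to $n$, we have $S=\text{const.}-\sum_jf(C_j)$.

By concavity, $|\nabla f(k)|/|k-k_0|$ is at most $\log\{1+1/(b+k_0)\}$ for $k>k_0$, and at most $k_0^{-1}\log(1+k_0/b)$ for $k<k_0$. Both are at most $C\kappa\log n$. Summing gives
$$f(k)\prec\kappa(k-k_0)(k-k_0-1),\qquad f(k+l)-f(k)\prec\kappa l(|k-k_0|+l-1).$$
Let $Y$ and $Y'$ be independent Poisson variables, with ${\rm E}Y-\lambda$ and ${\rm E}Y'$ both $\prec\lambda n^{-1/2}$. For each fixed $q$ it follows that
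$$\|f(Y)\|_q\prec\kappa(1+\lambda),\qquad\|f(Y)\|_2\prec\kappa\lambda,\qquad\|f(Y+Y')-f(Y)\|_2\prec n^{-1/4}\kappa\lambda.\tag{5.1}$$

Let $A(x)={\rm E}f(Y)$ when ${\rm E}Y=x$. Then $A''(x)={\rm E}\log\{1+1/(b+Y)\}$. This is $\prec\kappa$ in the range just considered, and $A''(\lambda)\ge\kappa$ by Jensen's inequality. Taylor's formula, (3.4) and $\sum p_j=1$ give, in the window,
$$\sum_jA(n'p_j(t))-mA(n'/m)\prec\kappa\lambda\le n^{-c}s\quad\text{for }|n'-n|\le\sqrt n\log n.\tag{5.2}$$

Two standard facts will be used repeatedly.

First, consider a sum of at most $m$ independent terms whose $L^q$ norms are $\prec\kappa(1+\lambda)$ for every $q$. By Rosenthal's inequality, every $L^q$ norm of the centred sum is $\prec$ its standard deviation plus $\kappa(1+\lambda)$. With an extra factor $n^\epsilon$, this bound holds pathwise outside an event of probability smaller than any power of $n$.

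Second, an event for a sample of size $n'$ has at most $e\sqrt{n'}$ times the probability it has when the sample size is Poisson with mean $n'$.

**5.2. Independent pieces.** Place a grid of mesh $n^{-10}$ on $|t|\le n^{3/2}$, and let $[t]$ be the grid point nearest to $t$. By (3.3) and a union bound, whp at most one observation changes cell within any mesh interval. Such a move changes $S$ by at most $\log(1+\max_jC_j/b)$. This is always $O(\log n)$. In the window it is whp $O(n^{-c}s)$, because there $\max C_j\le n^\epsilon(1+\lambda)$ whp.

We can now verify (3.2) when $H\prec1$. In that case $s\prec1$, since $H$ is of exact order $\mu/(1+b)^2$. The two facts and (5.2) put $S$ within $n^\epsilon$ of one constant at all grid points of $[-1,1]$, outside an event of probability smaller than any power of $n$.

Rinott (1973) showed that the mean of a Schur-convex function of a multinomial vector is Schur-convex in the cell probabilities. It is thus smallest for equal probabilities. Apply this to the indicator of $\sum f(C_j)\ge x$, noting that $f$ is convex. We find that $S(t)$ is stochastically smaller than $S(0)$ for every $t$. A union bound then controls $S$ from above on the whole grid. For $|t|>n^{3/2}$, whp all observations lie in one end cell, where $S$ is minimal. This proves (3.2).

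Return to general $H$. Let $\nu$ be an independent Poisson variable with mean $n$, and let $\widetilde C_j(t)$ be the counts of $U_1,\dots,U_\nu$. Condition on $\nu=n'$, with $|n'-n|\le\sqrt n\log n$, and apply the second fact to both the common part and the excess of the two samples. The difference $\sum f(\widetilde C_j)-\sum f(C_j)$ then becomes $\pm\sum\{f(Y_j+Y_j')-f(Y_j)\}$, with independent terms. By (5.1), (5.2) and the first fact, it is whp within $O(n^{-c}s)$ of a constant at all grid points of the window.

Cut $[0,1]$ into $K=\lfloor n^{c_0}\rfloor$ equal pieces, with $c_0$ so small that $K\kappa(1+\lambda)\le n^{-c}s$. At most $K$ cells straddle a cut, and they contribute $O(n^{-c}s)$ in every $L^q$. Let $\sigma$ be the scale defined in (5.5) below, which satisfies $s/\sqrt6\le\sigma\prec s$, and put
$$\xi_k(t)=-\sigma^{-1}\sum_{j:\,J_j(t)\subset\text{ piece }k}\{f(\widetilde C_j(t))-A(np_j(t))\},\qquad\xi=\sum_{k=1}^K\xi_k .$$
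The $\xi_k$ are independent centred vectors, indexed by the grid points of the window. We have shown that whp, uniformly in the window,
$$S(t)=S_0+\sigma\{\xi([t])+O(n^{-c})\},\tag{5.3}$$
where the random variable $S_0$ does not depend on $t$. Each coordinate of $\xi_k$ has all its $L^q$ norms $\prec K^{-1/2}$. There are polynomially many coordinates, so
$$\sum_k{\rm E}\|\xi_k\|_\infty^3\le n^{-c}.\tag{5.4}$$

Adjoin the coordinate $\widetilde\Delta=-n^{-1/2}\sum_{i\le\nu}\ell'(X_i)=\Delta_n+o_p(1)$, which has variance $I$. It also splits into independent centred pieces. Their variances are $O(K^{-1/2})$ by the Cauchy–Schwarz inequality, so Rosenthal's inequality preserves (5.4). The covariance of $\widetilde\Delta$ with $\sum f(\widetilde C_j)$ is
$$-\sqrt n\sum_j\{A'(np_j)-A'(\lambda)\}\int_{J_j}\ell'(G_0^{-1}(v))\,dv\prec\kappa\lambda .$$
Its covariance with $\xi(t)$ is therefore $O(n^{-c})$.

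**5.3. The covariance.** Take two sets whose Poisson counts have mean $\lambda$, and whose intersection has mean count $y\lambda$. By the Poisson chaos expansion (Last and Penrose, 2017, Chapter 18), the values of $f$ at the two counts have covariance
$$V(y)=\sum_{l\ge1}v_ly^l,\qquad v_l=\lambda^lA^{(l)}(\lambda)^2/l!\,.$$
For ${\rm E}Y=\lambda$, the same expansion gives
$$\sum lv_l=\lambda{\rm E}\{\nabla f(Y)\}^2\prec\kappa^2\lambda^2,\qquad\sum l(l-1)v_l=\lambda^2{\rm E}\{\nabla^2f(Y)\}^2 .$$
Define
$$\sigma^2=m\Bigl\{V(1)-2\int_0^1V\Bigr\}=m\sum_{l\ge2}\frac{l-1}{l+1}v_l .\tag{5.5}$$
Since $v_2\ge\kappa^2\lambda^2/2$, we have $s^2/6\le\sigma^2\prec s^2$, as used above.

Put $F(y)=mV(\min(y,1))/\sigma^2$, which has Lipschitz constant $\prec1$. Adjusting two overlapping cells to have mean count exactly $\lambda$ changes their covariance by $O(n^{-c}\kappa^2\lambda^2)$, by (5.1). Lemma 1 now gives
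$${\rm cov}\{\xi(t),\xi(t')\}=\bar F+\rho(N(t-t'))+O(n^{-c}),\qquad\rho(x)={\rm E}\widetilde F(xg(X_1))-\bar F.\tag{5.6}$$

The function $\widetilde F$ is even, periodic, and convex on $[0,1]$. For $k\ne0$ its $k$th Fourier coefficient is $(2\pi k)^{-2}\int_0^1\widetilde F''(y)(1-\cos2\pi ky)\,dy\ge0$. Also $\widetilde F(0)-\bar F=1$, so $\|\widetilde F-\bar F\|_\infty=1$. Hence $\rho$ is the correlation function of a standard stationary Gaussian process $Z$, depending on $n$, and
$$1-\rho(x)\prec|x|,\qquad|\rho(x)|\le C|x|^{-1/5}.\tag{5.7}$$

It remains to relate $\sigma$ to $H$. If $H\prec1$, then $b\ge n^c(1+\lambda)$, so $b\nabla^2f(Y)\to1$ in $L^2$. Then $\sum l(l-1)v_l\sim2v_2\sim\lambda^2/b^2$, and $\sigma^2\sim\mu/(6b^2)$. In general $s^2\ge c\min(H,m)$. Passing to a subsequence, we may therefore assume that
$$\text{either }H\prec1\text{ and }\sigma^2\sim2H,\quad\text{or }H\ge n^c\text{ and }\sigma\ge n^c.\tag{5.8}$$

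**5.4. Comparison.** Consider functionals of the form
$$\varphi\Bigl(y_*,\ \log\int e^{\sigma_1y}\,d\nu_1,\dots,\log\int e^{\sigma_dy}\,d\nu_d\Bigr).\tag{5.9}$$
Here $d$ is fixed, the $\nu_i$ are nonzero finite measures on the grid of the window, and $0\le\sigma_i\le\log^2n$. The function $\varphi$ and its first three derivatives are bounded uniformly in $n$.

**Lemma 2.** *The expectation of (5.9) changes by $o(1)$ when $(\widetilde\Delta,\xi)$ is replaced by a centred Gaussian vector with the same covariances. It also changes by $o(1)$ when the covariances of a centred Gaussian vector are changed uniformly by $o(\log^{-4}n)$.*

*Proof.* The gradient of a log-sum-exp function is a probability vector. Differentiating further shows that the partial derivatives of (5.9) of order $l\le3$ have absolute sum at most $C\log^{2l}n$.

Replace the $K$ independent summands one at a time by Gaussian vectors with the same covariances. Taylor terms of orders one and two cancel. For each Gaussian summand, the third moment of the maximum norm is at most $C(\log n)^{3/2}$ times that of the summand it replaces. The total error is thus $o(1)$, by (5.4).

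For the second assertion, interpolate between the two Gaussian vectors and integrate by parts. The error is at most $C\log^4n$ times the largest change in covariance. ∎

Suppose a functional (5.9) is unchanged when a constant is added to $y$. Then the term $\bar F$ in (5.6) drops out. We may replace $(\widetilde\Delta,\xi(t))$ by $(\Delta,Z(Nt))$, where $\Delta\sim{\cal N}(0,I)$ is independent of $Z$. For $\sigma\le\log^2n$ this covers the joint law of $\Delta_n$ and the $Q_n$-masses of finitely many intervals, by (5.3). By (5.7) and Dudley's entropy bound, it is immaterial whether $Z$ is read on the grid or on the continuum.

## 6. Many collisions: the three phases.

Put $u=(2\log N)^{1/2}$. By (5.8), the threshold $H=\log N$ corresponds to $\sigma=u$.

**6.1. Total variation.** For fixed $t\ne t'$, Lemma 2 gives $\{S(t)-S(t')\}/\sigma\to_d{\cal N}(0,2)$. Condition (TV) thus forces $\sigma\to0$, that is, $H\to0$.

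Conversely, let $\sigma\to0$. Then $S(t)-S(0)\to0$ in probability for each $t$. Also $\int(e^{S(t)-S(0)}-1)\omega\,dt\to0$ in probability: this holds in $L^1$ for the Gaussian process, and Lemma 2 transfers it. Scheffé's argument gives merging of $Q_n$ and $Q_n^0$ in total variation. This proves (i).

**6.2. Independent blocks.** Let $\sigma\le\log^2n$ and $D=\lfloor\exp\sqrt{\log n}\rfloor$. Divide the axis of $Z$ into intervals of length $D$ and delete every $(D+1)$th. This leaves blocks of length $D^2$, separated by gaps of length $D$.

The $D+1$ possible systems of gaps are disjoint. Given one or two random probability measures, we can thus choose a system with expected mass at most $2/D$ under each. We do this for the Gaussian version of $Q_n$, and discard the gaps.

Correlations between blocks are $O(D^{-1/5})$, so Lemma 2 lets us take the blocks to be independent. Let $t_i$ be their centres on the $t$-axis. There are $M=N/(D^2+D)$ blocks per unit length, and $\log M\sim u^2/2$. The variables
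$$\zeta_i=\sigma^{-1}\log\Bigl\{D^{-2}\int_{\text{block }i}e^{\sigma Z(x)}\,dx\Bigr\}$$
are independent and identically distributed. Within a block, $\omega$ varies by a factor $1+o(1)$. It remains to study the measure $\sum_i\omega(t_i)e^{\sigma\zeta_i}\delta_{t_i}$. The calculations below show that any fixed number of specified blocks is negligible, which disposes of blocks cut by endpoints of intervals.

Suppose that $\limsup\sigma/u<1$. The variables $W_i=e^{\sigma\zeta_i-\sigma^2/2}$ have mean 1, and ${\rm E}W_i^q\le e^{q(q-1)\sigma^2/2}$ by Jensen's inequality. For $1\le q\le2$, the $q$th absolute moment of a sum of independent centred variables is at most twice the sum of their $q$th absolute moments (von Bahr and Esseen, 1965). For bounded $\varphi$ and $q>1$ close to 1,
$${\rm E}\Bigl|M^{-1}\sum_i\varphi(t_i)\omega(t_i)(W_i-1)\Bigr|^q\le CM^{1-q}e^{q(q-1)\sigma^2/2}\to0 .$$
This gives weak merging of $Q_n$ and $Q_n^0$.

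It also shows that $\int e^{\sigma Z(Nt)-\sigma^2/2}\omega\,dt$ is whp bounded away from zero. The square root of the exponential has mean $e^{-\sigma^2/8}$. If $H\to\infty$, the Hellinger affinity of $Q_n$ and $Q_n^0$ therefore tends to zero in the Gaussian model. Lemma 2, with multipliers $\sigma/2$ and $\sigma$, transfers this to the data. This proves (ii).

**6.3. The largest blocks.** Now let $u\le\sigma\le\log^2n$. We first show that, for each $x>0$,
$$\log\Pr\{\zeta_1>xu\}\sim-x^2u^2/2.\tag{6.1}$$
The variable $\zeta_1$ is at most the supremum of $Z$ over its block. This supremum has mean $o(u)$, by (5.7) and Dudley's bound, so Gaussian concentration gives the upper estimate.

On an interval of length $n^{-\epsilon}$ inside the block, $Z$ oscillates by at most 1, outside an event of probability smaller than any power of $n$. Off that event,
$$\zeta_1\ge Z(x_0)-1-\sigma^{-1}\log(D^2n^\epsilon)\ge Z(x_0)-C\epsilon u,$$
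where $x_0$ is a point of the interval. Letting $\epsilon\to0$ gives the lower estimate.

Convexity sharpens (6.1). Ehrhard's (1983) inequality implies that $\Psi(y)=\Phi^{-1}(\Pr\{\zeta_1\le y\})$ is concave, because $\zeta_1$ is a convex functional of a Gaussian process. By (6.1), the concave functions $\Psi(xu)/u$ tend to $x$ on $(0,\infty)$. Their one-sided derivatives then tend to 1, locally uniformly. The hazard rate of $\zeta_1$ at $xu$ is consequently $(1+o(1))xu$, locally uniformly in $x>0$.

Define $z_n$ by $M\Pr\{\zeta_1>z_n\}=1$, so that $z_n\sim u$, and put $y_i=u(\zeta_i-z_n)$. Integrating the hazard rate gives
$$M\Pr\{y_1>y\}\to e^{-y},\qquad M\Pr\{y_1>y\}\le\begin{cases}e^{(1+o(1))|y|},&y\le0,\\ e^{-y/2},&0\le y\le u^2.\end{cases}\tag{6.2}$$
For levels of $\zeta_1$ below $u/3$, the first bound follows instead from $M\le e^{u^2/2}$. Whp no block in the window has $y_i>u^2$. By independence, the points $(t_i,y_i)$ converge to a Poisson process with intensity $e^{-y}\,dt\,dy$.

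**6.4. The Pitman–Yor limit.** Suppose that $u/\sigma\to\alpha\in(0,1)$. By (5.8), this is equivalent to $a/a^*\to\alpha$. We claim that
$$\sum_i\omega(t_i)e^{(\sigma/u)y_i}\delta_{t_i}\ \to_d\ \sum_{(t,y)}e^{-It^2/4+y/\alpha}\delta_t,\tag{6.3}$$
where the second sum is over the Poisson points.

The convergence holds for the parts with $|t|\le B$ and $y\ge-B$. By (6.2), the points with $y_i<-B$ have expected total weight at most $Ce^{-cB}$, because $\alpha<1$. The same bounds give
$${\rm E}\sum_{|t_i|>B,\ y_i\le u^2}\min\{1,\omega(t_i)e^{(\sigma/u)y_i}\}\le\frac CM\sum_{|t_i|>B}\omega(t_i)^{\alpha/3}.$$
Both errors tend to zero as $B\to\infty$, uniformly in large $n$, which proves (6.3).

By Section 5.4, $(\Delta_n,Q_n)$ converges jointly to $\Delta$ and an independent normalised copy of the limit in (6.3). By (3.1) and (3.2), $\Pi_n$ then converges, with two moments, to the normalised measure with masses $v=\exp(\Delta t-It^2/2+y/\alpha)$ at the points $t$. Given $\Delta$, the pairs $(t,v)$ form a Poisson process with intensity
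$$\exp\{\alpha(\Delta t-It^2/2)\}\,dt\cdot\alpha v^{-\alpha-1}\,dv .$$
This is a product measure. The normalised masses are therefore the $w_k$, and the locations are independent ${\cal N}(\Delta/I,1/(\alpha I))$ variables. Centring at $\Delta/I$ and multiplying by $\sqrt I$ proves Theorem 2. Since the limit is discrete, it also proves (iii) in this case.

**6.5. Far above the threshold.** The last case of (iii) is $\sigma/u\to\infty$. Put
$$O(\tau)=\frac u\tau\log\frac{\int_0^1e^{\tau\xi([t])}\,dt}{\int_2^3e^{\tau\xi([t])}\,dt}.$$
Under weak merging, (W) and (5.3) give $O(\sigma)\to0$ in probability. Let $\tau=\min(\sigma,\log^2n)$. Each of the two log-integrals, divided by its multiplier, is within $C\log n/\tau$ of the corresponding maximum of $\xi$. If $\tau<\sigma$, it follows that $|O(\tau)-O(\sigma)|\le Cu/\log n$. So $O(\tau)\to0$ in probability as well.

Now apply Sections 6.2 and 6.3 with $\tau$ in place of $\sigma$, choosing the gaps for the two normalised measures on $[0,1]$ and $[2,3]$. On either interval, $\max y_i$ has a Gumbel limit and $\sum e^{2y_i}$ is tight, by (6.2). Since $\tau/u\to\infty$,
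$$0\le\frac u\tau\log\sum_ie^{(\tau/u)y_i}-\max_iy_i\le\frac u\tau\log\sum_ie^{2(y_i-\max y)}=o_p(1).$$
Hence $O(\tau)$ converges in distribution to the difference of two independent Gumbel variables. This contradiction completes the proof of Theorem 1. ∎

## 7. Supplementing remarks.

**7.1. Credible bounds.** In the setting of Theorem 2, the posterior probability of $\theta\le\theta_0$ tends in distribution to $P_\alpha(-\infty,-Z_0]$. Correct coverage at all levels would require this limit to be uniform, with variance $1/12$. Two draws from $P_\alpha$ coincide with probability $1-\alpha$, and the normal orthant formula then gives the variance
$$\frac{1-\alpha}4+\frac\alpha{2\pi}\arcsin\frac\alpha{1+\alpha}.$$
This decreases from $1/4$ to $1/12$ as $\alpha$ goes from 0 to 1. One-sided credible bounds are thus miscalibrated at some level for every $\alpha<1$.

**7.2. Cases not covered.** We have not treated the boundary case $H/\log N\to1$, or coarser pinning with $m\le n^{1/2+o(1)}$. Above the threshold, when $m=n^{2-o(1)}$ or $a/a^*\to0$, we have proved that merging fails but have not identified a limit.

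**7.3. Several parameters.** Hjort's construction allows any smooth transformation of the residuals, including location and scale. With $p$ parameters a region of standard-error size should contain about $N^p$ collision patterns. We therefore expect the threshold to be $H=p\log N$, but have not proved this.
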